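# The Price of Dominant Strategies in Online Mechanism Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The online VCG mechanism implements an optimal policy, provided that every agent shares the center's forecast of future arrivals. We determine what this assumption is worth. Suppose that valuations over decision sequences are arbitrary, arrivals are independent across periods, feasibility does not depend on reports, and agents stay for at most $D$ periods. A dominant-strategy mechanism can then always obtain a $1/D$ fraction of the value of the optimal online policy. No larger fraction can be guaranteed, even with randomization and even for private goods.

For mechanisms that ask only for types, the same loss occurs when truth-telling need only be an $\epsilon$-best response to beliefs within a factor $1\pm\delta$ of the model, if $\epsilon$ is a small multiple of $\delta^2$. If $\epsilon$ is a large multiple of $\delta^2$, near-optimal value is attainable. Both multiples depend on the problem size and the accuracy sought.

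We also prove structure theorems for known arrival and departure times and unrestricted valuations. Outside a null set of reports, every deterministic dominant-strategy mechanism works in batches. If all agents stay to the end, every randomized one is a fixed lottery over one-shot decisions.

## 1 Introduction

In online mechanism design a center makes a sequence of decisions while self-interested agents come and go [7]. Parkes and Singh [19] modeled the center's problem as a Markov decision process (MDP) and showed that an online Vickrey-Clarke-Groves (VCG) mechanism implements its optimal policy in Bayesian-Nash equilibrium (BNE). Parkes, Singh and Yanovsky [20] showed that the MDP may be solved approximately, at the cost of weakening the equilibrium to an $\epsilon$-BNE. These results, like the later efficient dynamic mechanisms [1, 4], require agents to evaluate the future with the center's own model. The static VCG mechanism needs no assumption about beliefs. How much efficiency must an online mechanism give up to have the same property?

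Dominant-strategy online mechanisms are well understood for single-valued preferences, where truthfulness amounts to monotonicity [9, 17]. There the optimal policy can fail to be monotone, and ironing has been used to repair it [18]. Parkes [17] lists richer preferences, and solution concepts that avoid a common prior, as open directions. The closest impossibility results are prior-free. They concern deterministic auctions of expiring items [15], and deterministic or universally truthful auctions with unknown supply [2, 6]. To our knowledge, neither a structure theorem nor a tight comparison with the optimal online policy was known for the general model of [19, 20]. We give both.

- **Structure.** Let arrival and departure times be known and valuations unrestricted. Almost everywhere, a deterministic dominant-strategy mechanism cuts time into blocks. It fixes each block's decisions at the start of the block, without consulting any agent who stays beyond its end (Theorem 2). When all agents stay to the horizon we also treat randomized mechanisms. A single VCG auction is then optimal for every independent prior with densities and finite means (Theorem 3).
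- **Price.** If stays last at most $D$ periods, the worst-case ratio between the optimal online policy and the best dominant-strategy mechanism is exactly $D$ (Theorems 4 and 5). This remains true for private goods with free disposal (Theorem 7).
- **Nearly correct beliefs.** If beliefs may differ from the model by a factor $1\pm\delta$, the equilibrium slack that a direct mechanism needs in order to escape the factor $D$ is of order exactly $\delta^2$, for a fixed problem (Theorems 5 and 6).

The loss occurs in problems with almost no conflict of interest. In our main example each agent mostly wants to choose the decision in its own arrival period, so all of them could be satisfied. Each also cares slightly about how that decision combines with later ones. A truthful mechanism can then satisfy only about one agent in $D$.

Our structure theorems are in the spirit of Roberts [22] and Gibbard [8], but use neither result. The basic tool is the path independence of an agent's equilibrium utility, which Jehiel and Moldovanu [13] used to prove impossibility with interdependent values; see also [12]. Robustness to a neighborhood of beliefs was studied in static problems by Jehiel, Meyer-ter-Vehn and Moldovanu [11] and by Lopomo, Rigotti and Shannon [16], and we borrow their idea of comparing incentive conditions across nearby beliefs. Penta [21] relates belief-free dynamic implementation to ex post incentive compatibility. In our setting values are private and independent, and the obstruction comes from the order in which decisions must be made.

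## 2 Preliminaries

**Online Mechanism Design.** There are periods $1,\dots,T$. In period $t$ the center takes a decision $k_t$ from a nonempty set of at most $K$ options, where $K\ge2$. This set may depend on earlier decisions but not on reports. A *node* is a feasible sequence $w=(k_1,\dots,k_t)$, with depth $|w|=t$. The *root* has depth $0$ and a *leaf* has depth $T$. We write $w\prec z$ if $z$ properly extends $w$.

Agent $i$ has a type $(a_i,l_i,v_i)$. Its *window* $[a_i,l_i]$ contains at most $D\le T$ periods, and $v_i\ge0$ is a function of the decisions in that window. Utility is value minus payment. The *cohort* $\theta_t$ lists the types arriving in period $t$. Under the center's model $f$, cohorts are independent. The *value* of a policy is the expected sum of the agents' values, and $V^*$ is the value of the optimal online policy.

Mechanisms are direct: they ask for types, and not for beliefs. A mechanism chooses $k_t$, possibly at random, using the reports received through period $t$. Payments may be computed at the end. All rules are measurable and payments are integrable. An agent may report any admissible type, and may wait before doing so, but cannot report before it arrives. Our negative results use only misreports of $v_i$. They assume nothing about participation, budget balance or computation.

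**Incentives.** On arrival, an agent knows the earlier decisions and the other reports made through that period. Let $\omega$ denote the later cohorts. A belief $q$ about $\omega$ is *$\delta$-close* if $|dq/df-1|\le\delta$.

**Definition 1** *(robust incentive compatibility) A mechanism is $(\epsilon,\delta)$-IC if, for every type, every history at arrival and every $\delta$-close belief, no deviation raises the agent's expected utility by more than $\epsilon$ when the other agents are truthful.*

**Definition 2** *(dominant strategies) A mechanism is DSIC if truth-telling maximizes an agent's expected utility for every fixed profile of other reports, past and future, conditional on the decisions made before it arrives. The expectation is over the mechanism's coins.*

The case $\delta=0$ corresponds to the $\epsilon$-BNE of [20]. A DSIC mechanism is $(0,\delta)$-IC for every $\delta$. The following result is our benchmark and is not used in any proof.

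**Theorem 1** *(Parkes & Singh [19]) With feasibility independent of reports, the online VCG mechanism based on an optimal policy is $(0,0)$-IC and has value $V^*$.*

We need an approximate form of the standard envelope formula. Fix everything except one agent's valuation $v$. Let $x(v)$ be the distribution of the decisions in its window, and let $U(v)$ be its truthful expected utility. If no misreport gains more than $\epsilon$, then

$$U(v')\ \ge\ U(v)+(v'-v)\cdot x(v)-\epsilon. \qquad (1)$$

**Lemma 1** *Let $\epsilon\in[0,1]$, let $g$ take values in $[0,1]$, and suppose (1) holds on the segment from $v$ to $v+g$. Then*

$$\Big|U(v+g)-U(v)-\int_0^1 g\cdot x(v+\tau g)\,d\tau\Big|\le4\sqrt\epsilon .$$

**Proof:** Put $\phi(\tau)=U(v+\tau g)$ and $y(\tau)=g\cdot x(v+\tau g)\in[0,1]$. For $\tau\le\tau'$, (1) gives

$$(\tau'-\tau)y(\tau)-\epsilon\le\phi(\tau')-\phi(\tau)\le(\tau'-\tau)y(\tau')+\epsilon .$$

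For $h\in(0,1]$ let

$$H=\frac1h\int_0^{1-h}[\phi(\tau+h)-\phi(\tau)]\,d\tau=\frac1h\int_0^h[\phi(1-\tau)-\phi(\tau)]\,d\tau .$$

By the first expression, $H-\int_0^1y\in[-h-\epsilon/h,\ \epsilon/h]$. By the second, $\phi(1)-\phi(0)-H\in[-2\epsilon,\ h+2\epsilon]$. Take $h=\sqrt\epsilon$, or let $h\to0$ if $\epsilon=0$. ∎

## 3 The Structure of Dominant-Strategy Mechanisms

In this section there is a fixed finite set of agents with known windows, and every nonnegative valuation is admissible. "Almost everywhere" (a.e.) refers to Lebesgue measure on profiles $v$. A function of $v$ is *$t$-determined* if it equals, a.e., a function of the reports of agents with $a_i\le t$.

Fix a DSIC mechanism, and let $X_u(v)$ be the probability that its decisions begin with node $u$. Let

$$J(u)=\{j: a_j\le|u|<l_j\}$$

be the agents who are in the middle of their stay after $u$. Define $\mu_u(v)$ as the infimum of $X_u$ over all reports of these agents, with the other reports fixed. This is the probability of $u$ that they cannot remove. It depends only on agents with $l_i\le|u|$. We have $\mu_u\le X_u$, with equality at the root and the leaves.

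Fix $u$. For $j\in J(u)$ and $z\succeq u$ with $|z|\le l_j$, let $e^j_z$ be the valuation that equals $1$ if the decisions agree with $z$ in periods $a_j,\dots,|z|$, and $0$ otherwise. Put $g^j=1-e_u^j$, a bonus for avoiding $u$. We view these as vectors in agent $j$'s coordinates of the profile. For $s\in\mathbb N^{J(u)}$ write $v^s=v+\sum_js_jg^j$. If $|z|\le l_j$ for all $j\in J(u)$, define an operator on bounded functions by

$$(L_{s,z}Y)(v)=\sum_{j\in J(u)}\partial_{e^j_z}\int_0^{s_j}Y\Big(v+\sum_{i\in J(u),\,i<j}s_ig^i+\tau g^j\Big)d\tau .$$

Here $\partial_eH(v)=\lim_n n[H(v+e/n)-H(v)]$, taken to be $0$ when there is no finite limit. We use two properties of this operator.

- **(P1)** It commutes with multiplication by a $\{0,1\}$-valued function that does not depend on the reports of $J(u)$.
- **(P2)** It maps $t$-determined functions to $t$-determined functions, for every $t$. Indeed, translation, integration along a segment (by Fubini's theorem) and sequential limits all preserve this property.

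**Lemma 2** *For any DSIC mechanism, randomized or not, and $u,z,s$ as above:*

*(a) $\mu_u(v)=\inf_sX_u(v^s)$ for every $v$;*

*(b) $X_z(v)-X_z(v^s)=(L_{s,z}X_u)(v)$ a.e.*

**Proof:** Fix $j\in J(u)$ and the other reports. Let $y$ be the prefix of $u$ of depth $a_j-1$. Its probability $X_y$ does not depend on $v_j$. If $X_y=0$, then $X_u$ and $X_z$ vanish for all $v_j$, and the one-agent claims below are trivial. Otherwise let $x$ and $U$ be conditional on $y$. They satisfy (1) with $\epsilon=0$, and $e_z^j\cdot x=X_z/X_y$.

(a) Take any alternative report $v_j'$. Adding the two instances of (1) between $v_j'$ and $v_j+s_jg^j$ gives

$$(v_j+s_jg^j-v_j')\cdot\big(x(v_j+s_jg^j)-x(v_j')\big)\ge0 .$$

Dividing by $s_j$ shows that $\limsup_{s_j\to\infty}X_u(v_j+s_jg^j)\le X_u(v_j')$. Now start from any reports of $J(u)$ and replace them, one agent at a time, by $v_j+s_jg^j$ with $s_j$ large. The total increase in $X_u$ can be made arbitrarily small. This proves (a).

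(b) Lemma 1, applied to unit segments, gives

$$U(v_j+s_jg^j)-U(v_j)=s_j-\frac1{X_y}\int_0^{s_j}X_u(v_j+\tau g^j)\,d\tau .$$

By (1), $U$ is convex with subgradient $x$, so its gradient is $x$ a.e. Differentiating along $e^j_z$ gives

$$X_z(v_j)-X_z(v_j+s_jg^j)=\partial_{e^j_z}\int_0^{s_j}X_u(v_j+\tau g^j)\,d\tau$$

for almost every $v_j$. Shift the agents of $J(u)$ in order and add these identities. ∎

Part (b) says that the response of later decisions to a bonus is fixed by the rule for the earlier decisions. That rule cannot see later arrivals, so the response cannot see them either.

**Definition 3** *(batch policy) A batch policy starts at the root. At its current node $w$, in period $t=|w|+1$, it selects a node $z\succ w$, carries out $z$ during the block $[t,|z|]$, and repeats from $z$. For each $w$ and $z$, whether it selects $z$ at $w$ depends only on the reports of agents with $a_i\le t$ and $l_i\le|z|$.*

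One may picture the reports as sealed envelopes that are opened in order of departure. Opening an envelope obliges the center to settle, in the current period, everything that its owner cares about.

**Theorem 2** *With known windows and unrestricted nonnegative valuations, the decisions of every deterministic DSIC mechanism agree a.e. with those of a batch policy.*

**Proof:** Call $u$ a *break* if $\mu_u(v)=1$. Breaks lie on the realized path and include its root and its leaf. For $w\prec u$ define

$$C_{w,u}=\mu_w\prod_{w\prec y\prec u}(1-\mu_y),\qquad N_{w,u}=C_{w,u}X_u,\qquad b_{w,u}=C_{w,u}\mu_u .$$

Thus $b_{w,u}=1$ exactly when $w$ and $u$ are consecutive breaks. The factor $C_{w,u}$ does not depend on the reports of $J(u)$. Fix $w$ and put $t=|w|+1$.

We show by induction on $|u|$ that $N_{w,u}$ is $t$-determined. This is clear for $|u|=t$. Suppose it holds for $u$, and let $z$ be a child of $u$, so that $N_{w,z}=C_{w,u}(1-\mu_u)X_z$. There are two cases.

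If $N_{w,u}(v^s)=1$ for all $s$, then $\mu_u(v)=1$ by Lemma 2(a), and $N_{w,z}(v)=0$.

Otherwise let $s$ be the first vector, in a fixed enumeration, with $N_{w,u}(v^s)=0$. Either $C_{w,u}(v)=0$, or $X_u(v^s)=0$ and hence $\mu_u(v)=X_z(v^s)=0$. Either way, Lemma 2(b) and (P1) give, a.e.,

$$N_{w,z}(v)=C_{w,u}(v)\,[X_z(v)-X_z(v^s)]=(L_{s,z}N_{w,u})(v).$$

The case distinction and the choice of $s$ are $t$-determined, and so is the right side by (P2). There are countably many $s$, so the induction is complete.

By Lemma 2(a), $b_{w,u}(v)=\inf_sN_{w,u}(v^s)$, so $b_{w,u}$ is $t$-determined. It also depends only on agents with $l_i\le|u|$. By Fubini's theorem it has a version that depends only on agents with both $a_i\le t$ and $l_i\le|u|$.

Define a policy as follows. At $w$, scan the nodes $u\succ w$ by increasing depth and select the first for which this version equals $1$. If there is none, select a fixed leaf below $w$. This is a batch policy, and for almost every $v$ it moves from each break to the next. ∎

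In a batch policy, the blocks that end before $l_i$ ignore agent $i$. The block containing $l_i$ ignores everyone who arrives after its first period. So each agent influences its own value through at most one static decision. Theorem 2 gives a necessary condition; those static decisions must also be truthful.

When all agents stay to the horizon we can allow randomization and identify the optimal mechanism. For a non-leaf node $y$, a *one-shot policy at $y$* follows $y$ regardless of reports. In period $|y|+1$ it chooses all remaining decisions, possibly at random, from the reports received so far.

**Theorem 3** *Suppose in addition that $l_i=T$ for all $i$. The distribution of decisions of every randomized DSIC mechanism agrees a.e. with that of a report-independent lottery over one-shot policies. If valuations are independent, with densities and finite means, the largest value of any DSIC mechanism is*

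$$\max_{y:\,|y|<T}\ E\Big[\max_{\text{leaves }z\succ y}\Big\{\sum_{a_i\le|y|+1}v_i(z)+\sum_{a_i>|y|+1}E\,v_i(z)\Big\}\Big], \qquad (2)$$

*and a single VCG auction attains it.*

**Proof:** For a non-leaf $w$, no agent has $l_i\le|w|$, so $\mu_w$ is a constant. Call it $m_w$, and put $m_w=0$ at leaves. For $|w|\ge t$, let the *capacity* $c_t(w)\ge0$ be the essential infimum of $X_w-m_w$ over the reports arriving after $t$. It is $t$-determined and a.e. nondecreasing in $t$. Also $c_t(u)=X_u-m_u$ when $|u|=t$.

A *cut* below $u$ is a set of nodes $w\succeq u$ that meets each path from $u$ to a leaf exactly once. We claim that if $|u|=t$, then a.e. every cut below $u$ has total capacity at least $c_t(u)$. This is trivial for $t=T$. For $t<T$, the function $X_w(v)-X_w(v^s)$ is $t$-determined by Lemma 2(b) and (P2), and it is at most $X_w(v)-m_w$. It is therefore at most $c_t(w)$. Its sum over the cut is $X_u(v)-X_u(v^s)$. Taking the supremum over $s$ and using Lemma 2(a) proves the claim.

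We now build $t$-determined measures $0=S_0\le S_1\le\dots\le S_T$ on the leaves. Writing $S_t(w)$ for the mass of the leaves that extend or equal $w$, they will satisfy

$$S_t(w)\le c_t(w)\ \text{ for }|w|\ge t,\qquad S_t(u)=X_u-m_u\ \text{ for }|u|=t .$$

Both conditions hold for $t=0$. The measure $S_{t-1}$ respects the capacities $c_t$. Starting from it, visit the leaves in a fixed order and raise each leaf's mass as far as these capacities allow. Call the result $S_t$. Every path from a node $u$ of depth $t$ to a leaf now contains a saturated node. The highest saturated nodes form a cut below $u$, so the claim gives $S_t(u)\ge c_t(u)$, and equality follows.

For $|y|=t-1$, the increment $S_t-S_{t-1}$ has mass below $y$ equal to

$$\sum_{u\text{ child of }y}(X_u-m_u)-(X_y-m_y)=m_y-\sum_{u\text{ child of }y}m_u=:\alpha_y .$$

The numbers $\alpha_y$ are nonnegative constants that sum to $1$. When $\alpha_y>0$, the increment below $y$, divided by $\alpha_y$, is a one-shot policy at $y$. Since $S_T(z)=X_z$ at every leaf, the mechanism is the lottery with weights $\alpha_y$.

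Under a one-shot policy at $y$, the chosen leaf is independent of later valuations. So (2) is an upper bound. To attain it, follow a maximizing $y$, choose $z$ to maximize the expression in braces, and charge Clarke payments to the agents who have arrived. The second sum in the braces does not depend on reports, and later agents have no influence and pay nothing. The mechanism is therefore DSIC. ∎

## 4 Efficiency Without a Shared Forecast

We return to private windows and random cohorts. From now on valuations lie in $[0,1]$ and at most $A$ agents arrive per period, so the total value is at most $R=AT$. Theorem 2 suggests the following mechanism.

**Definition 4** *(batch VCG) Fix an offset $r\in\{1,\dots,D\}$. The auction dates $r,r+D,\dots$ each start a block that runs until just before the next date, or to the horizon. The bidders of a block are the agents whose reported window contains its date. Periods before $r$, if any, form a block with no bidders. Put $\Phi=0$ at leaves. At the root, and at other nodes $w$ that end a block, put*

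$$\Phi(w)=E\max_z\Big\{\sum_{i\in B}v_i(z)+\Phi(z)\Big\},$$

*where $B$ is the set of bidders of the next block, drawn from $f$, and $z$ ranges over the extensions of $w$ through that block. At the start of each block, the mechanism chooses the maximizing $z$ for the actual bids. It charges bidder $i$*

$$\max_{z'}\Big\{\sum_{j\in B\setminus i}v_j(z')+\Phi(z')\Big\}-\Big\{\sum_{j\in B\setminus i}v_j(z)+\Phi(z)\Big\}.$$

Every bidder's window ends within its block, so these quantities are well defined.

**Theorem 4** *Batch VCG is DSIC, including against misreported windows. Payments and truthful utilities are nonnegative. Its value, averaged over the $D$ offsets, is at least $V^*/D$.*

**Proof:** Payments are nonnegative by definition, and every window contains at most one date. If an agent's true window contains none, no feasible report affects a decision that it values, and truth-telling costs nothing.

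Suppose that its window contains the date $t$. Its report cannot affect decisions before $t$, and its value is settled by the plan chosen at $t$. A report that omits $t$ acts as a zero bid at $t$, possibly followed by a nonnegative payment later. Any other report is a bid in a static VCG auction with the report-independent term $\Phi$. So truth-telling is optimal. The resulting utility is the maximum of the objective with $v_i$ minus its maximum without $v_i$, which is nonnegative.

Bidders of different blocks come from disjoint sets of cohorts. Hence $\Phi(\text{root})$ is the optimal value of an MDP whose state is the current node and bidders, and whose reward is the bidders' value. One policy for this MDP simulates the optimal online policy, feeding it the real cohort at each auction date and fresh samples from $f$ in all other periods. An entire block can be simulated in its first period.

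The simulated cohorts have law $f$. So each cohort arriving on an auction date receives the same expected value as under the optimal policy. Every period is an auction date for exactly one offset, and all values are nonnegative. Summing over the offsets gives at least $V^*$. ∎

This mechanism tolerates approximate planning. The sparse-sampling algorithm of Kearns, Mansour and Ng [14], in the finite-horizon form of [20, Lemma 1], gives a policy within any $\zeta>0$ of optimal. Its sample count depends only on $\zeta$, the horizon, the reward bound and the number of actions. In the MDP above it maximizes the sum of the bids plus an estimate of $\Phi(z)$, and that estimate does not involve the bids. Using the same estimates in the payments, and a random offset, gives the following.

**Corollary 1** *Batch VCG with sparse sampling is exactly DSIC for every realization of the samples, and has value at least $V^*/D-\zeta$. The number of samples is independent of the number of types.*

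We next show that $1/D$ cannot be improved, even under a far weaker incentive requirement. Let $\epsilon\in[0,1]$ and $\delta\in(0,1]$. Consider an $(\epsilon,\delta)$-IC mechanism for a model in which one agent arrives per period, with a fixed window. Fix the agent arriving in period $a$. Let $x(v,\omega)$ be the distribution of decisions in its window when it reports $v$, averaged over earlier types and the mechanism's coins. For a set $F$ of decision sequences and $\rho\in(0,1]$, define

$$\bar x(v,\omega)=\int_0^1\mathbf 1_F\cdot x(v+\tau\rho\mathbf 1_F,\omega)\,d\tau,\qquad \gamma=\frac{32\sqrt\epsilon}{\rho\,\delta}.$$

**Lemma 3** *Let $g$ take values in $[0,1]$ and depend only on $k_a$. Suppose that $v+\sigma g+\tau\rho\mathbf 1_F$ is admissible for all $\sigma,\tau\in[0,1]$. Let $v',v''$ be $v$ and $v+g$ in either order. Then for every event $\mathcal E$ concerning $\omega$,*

$$E_f[\mathbf 1_{\mathcal E}\,\bar x(v',\omega)]\ \le\ f(\mathcal E)\,E_f[\bar x(v',\omega)]+E_f[\bar x(v'',\omega)]+\gamma .$$

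**Proof:** Let $q$ be $\delta$-close. Averaging Definition 1 over histories gives (1) for the distribution $E_q\,x(\cdot,\omega)$ and the corresponding utility $U_q$. Use Lemma 1 to compute $U_q(v+g+\rho\mathbf 1_F)-U_q(v)$ along both pairs of sides of the rectangle. With $\Gamma(\omega)=\bar x(v+g,\omega)-\bar x(v,\omega)$, this yields

$$\big|\rho\,E_q\Gamma-(I_1-I_0)\big|\le16\sqrt\epsilon,\qquad I_\tau=\int_0^1g\cdot E_q\,x(v+\sigma g+\tau\rho\mathbf 1_F,\omega)\,d\sigma .$$

The decision $k_a$ is made before $\omega$ is seen, so $I_0$ and $I_1$ do not depend on $q$. Hence $|E_q\Gamma-E_f\Gamma|\le32\sqrt\epsilon/\rho$.

Take $dq/df=1+\delta(\mathbf 1_{\mathcal E}-f(\mathcal E))$. We obtain $|\mathrm{Cov}_f(\mathbf 1_{\mathcal E},\Gamma)|\le\gamma$, and so

$$E_f[\mathbf 1_{\mathcal E}\bar x(v')]\le E_f[\mathbf 1_{\mathcal E}\bar x(v'')]+f(\mathcal E)\,E_f[\bar x(v')-\bar x(v'')]+\gamma .$$

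The claim follows because $\bar x\ge0$. ∎

**Theorem 5** *For every $D$, every multiple $T$ of $D$ and every $\eta\in(0,1]$, there is a model with one arrival per period and $\lceil2D^2/\eta\rceil$ decisions per period in which the following holds. For all $\epsilon\in[0,1]$ and $\delta\in(0,1]$, every mechanism that is $(\epsilon,\delta)$-IC for valuations in $[0,1]$ has value at most*

$$\frac{V^*}{D}\Big(1+\eta+\frac{192D^6}{\eta^2}\cdot\frac{\sqrt\epsilon}{\delta}\Big).$$

*In particular, every randomized DSIC mechanism has value at most $(1+\eta)V^*/D$.*

**Proof:** Let $m=\lceil2D^2/\eta\rceil\le3D^2/\eta$ and $\rho=\eta/(4D^2)$. Every decision in $\{1,\dots,m\}$ is always feasible. Agent $t$ arrives in period $t$, leaves in period $l_t=\min(t+D-1,T)$, and has valuation

$$v_t(k)=\tfrac12\mathbf 1[k_t=c_t]+\rho\sum_{t<s\le l_t}\xi_{t,s}(k_t,k_s).$$

The favorite decision $c_t$ is uniform on $\{1,\dots,m\}$. Each coefficient $\xi_{t,s}(c,c')$ is uniform on $[0,1]$, and all these variables are independent. Choosing $k_t=c_t$ shows that $V^*\ge T/2$.

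Fix $t<s\le l_t$. Let $P_c$ be the law of truthful play given $c_t=c$. Let $P_0$ be the law of play when agent $t$ reports only the second term of its valuation. Apply Lemma 3 to agent $t$ with

$$F=\{k_t=c,\ k_s=c'\},\qquad \mathcal E=\{c_s=c'\},\qquad g=\tfrac12\mathbf 1[k_t=c].$$

For $v$ take the second term of $v_t$ with $\xi_{t,s}(c,c')$ set to zero, and let $v'=v+g$. The integral in $\bar x$ restores the missing coefficient. Averaging over the other coefficients gives

$$P_c(k_t=c,\ k_s=c'=c_s)\le\tfrac1mP_c(k_t=c,\ k_s=c')+P_0(k_t=c,\ k_s=c')+\gamma .$$

Sum over $c'$ and average over $c$. Since $P_0$ does not depend on $c$,

$$P(k_t=c_t,\ k_s=c_s)\le2/m+m\gamma . \qquad (3)$$

Split the agents into $T/D$ groups of $D$ consecutive arrivals. Within a group, let $N$ count the agents with $k_t=c_t$. Every pair in the group satisfies (3), and $N\le1+\binom N2$. Thus $E N\le1+D^2/m+D^2m\gamma/2$. The second terms of the valuations add at most $\rho D^2$ per group. A group's expected value is therefore at most

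$$\tfrac12\big(1+D^2/m+2\rho D^2+D^2m\gamma/2\big).$$

Here $D^2/m+2\rho D^2\le\eta$ and $D^2m\gamma/2\le192D^6\eta^{-2}\sqrt\epsilon/\delta$. Multiply by $T/D$ and use $T/2\le V^*$. ∎

Theorems 4 and 5 show that the price of dominant strategies is exactly $D$. Theorem 5 also shows that doing substantially better requires slack $\epsilon=\Omega(\delta^2)$. Changing a belief by $\delta$ changes expected utilities by order $\delta$, so one might expect slack of order $\delta$ to be necessary. In fact order $\delta^2$ suffices. The construction combines the delayed VCG mechanism [7, 19] with the entropy payments of Huang and Kannan [10].

**Definition 5** *(soft delayed VCG) Fix $\lambda>0$, and let $W(k,\theta)$ be the total reported value. Put $V_{T+1}=W$, take $\theta_{T+1}$ to be empty, and define*

$$Q_t(\theta_{\le t},k_{\le t})=E_{\theta_{t+1}}V_{t+1}(\theta_{\le t+1},k_{\le t}),\qquad V_t(\theta_{\le t},k_{<t})=\lambda\ln\sum_{k_t}e^{Q_t/\lambda}.$$

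*The mechanism chooses $k_t$ with probability $\pi_t=e^{(Q_t-V_t)/\lambda}$. At the end, agent $i$ receives $\sum_{j\ne i}v_j(k)-\lambda\sum_t\ln\pi_t$, less any fixed function of the other agents' reports.*

**Theorem 6** *For any model and any $\eta>0$, soft delayed VCG with $\lambda=\eta/(T\ln K)$ has value at least $V^*-\eta$. For every $\delta\le1/2$ it is $(\epsilon,\delta)$-IC with*

$$\epsilon=\frac{T^3(R+\eta)^2\ln K}{\eta}\,\delta^2 .$$

**Proof:** Fix an agent, its arrival period $a$ and its history. Fix a deviation, which we may take to be a pure strategy. Given $\omega$, let $\pi_\omega$ and $\nu_\omega$ be the laws of $(k_a,\dots,k_T)$ under truth-telling and under the deviation. Evaluate $W$, $V_t$ and $Q_t$ at the truthful reports.

The product of the probabilities that the mechanism uses along $(k_a,\dots,k_T)$ under the deviation is $\nu_\omega(k)$. So, up to a term that the agent cannot affect, its expected utility given $\omega$ is $E_{\nu_\omega}[W-\lambda\ln\nu_\omega]$. With $\psi=W-\lambda\ln\pi_\omega$, its gain is

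$$G(\omega)-\lambda\,\mathrm{KL}(\nu_\omega\|\pi_\omega),\qquad G(\omega)=E_{\nu_\omega}\psi-E_{\pi_\omega}\psi .$$

Telescoping gives a martingale decomposition of the kind used in information-relaxation duality [5]:

$$\psi=V_a+\sum_{t=a}^T(V_{t+1}-Q_t). \qquad (4)$$

Under $f$, the true cohort $\theta_{t+1}$ is independent of $(\theta_{\le t},k_{\le t})$, whether or not the agent deviates. Each summand therefore has mean zero, and $E_fG=0$.

All $V_t$ and $Q_t$ lie in $[0,R+\eta]$. With $d=\|\nu_\omega-\pi_\omega\|_1$, (4) gives $|G|\le T(R+\eta)d$. Pinsker's inequality gives $\mathrm{KL}\ge d^2/2$. For a belief with $dq/df=1+\chi$ and $|\chi|\le\delta\le1/2$, the expected gain is

$$E_f[\chi G]-\lambda E_f[(1+\chi)\mathrm{KL}]\le E_f\big[\delta T(R+\eta)d-\lambda d^2/4\big]\le\frac{\delta^2T^2(R+\eta)^2}{\lambda}.$$

For the value, note that the soft maximum dominates the maximum, so $EV_1\ge V^*$. By (4) with $a=1$, $EW$ equals $EV_1$ minus $\lambda$ times the expected entropy of the decision sequence. That entropy is at most $T\ln K$. ∎

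## 5 A WiFi Problem with Private Goods

The agents in Theorem 5 care about public decisions. We now show that the same loss arises when each cares only about its own service. Our example is a variant of the WiFi problem of [7, 20] in which channels are not interchangeable.

**The WiFi Problem.** Let $T=D$. Agent $t$ arrives in period $t$ and stays until period $D$. On arrival it may be registered on one of $m$ channels. In period $D$ the access point selects one of $M$ transmission modes and serves any subset of the agents in that mode.

An agent's outcome is a pair $o=(c,j)$, consisting of its channel and the mode in which it is served. Either entry may be $\emptyset$, and $|o|$ counts the nonempty entries. Admissible valuations depend only on the agent's own outcome, lie in $[0,1]$, and vanish at $(\emptyset,\emptyset)$. They never increase when an entry is replaced by $\emptyset$.

**Theorem 7** *For every $D$ and $\eta>0$, there are a WiFi problem with independent valuations and a constant $\kappa>0$ with the following property. For all $\delta\in(0,1]$ and $\epsilon\le\kappa\delta^2$, every mechanism that is $(\epsilon,\delta)$-IC on these valuations has value at most $(1+\eta)V^*/D$.*

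**Proof:** Let $\beta\in(0,1/4]$, $\rho=\beta^2$, $m=\lceil1/\beta\rceil$ and $M=\lceil\beta^{-D-1}\rceil$. Agent $t$ has a uniformly random channel $c_t$, and a set $S_t$ that contains each mode independently with probability $\beta$. This random conflict structure resembles the lower bound for downward-closed constraints in [3]. For $o=(c,j)\ne(\emptyset,\emptyset)$, let

$$v_t(o)=\beta\,\mathbf 1[c=c_t,\ j\in S_t]+\rho\,(|o|+\xi_t(o)),$$

with independent $\xi_t(o)$ uniform on $[0,1]$. These valuations are admissible and at most $2\beta$. Call agent $t$ *satisfied* if the indicator equals $1$.

Some mode lies in every $S_t$, except with probability $(1-\beta^D)^M\le e^{-1/\beta}\le\beta$. An online policy can register every agent on its own channel and then select such a mode. Thus $V^*\ge\beta(1-\beta)D$.

Let $g$ assign a bonus $g_c\in[0,1/2]$ to registration on channel $c$. Both $g$ and $v_t+g$ are admissible. Fix $t<s$, and condition on $c_t=c$ and on $S_t$. Apply Lemma 3 to agent $t$, with $F$ the event that its outcome is $(c,j)$ and $\mathcal E=\{j\in S_s\}$. For $v'=v$ take $v_t$ with $\xi_t(c,j)$ set to zero. Average over the remaining coefficients and sum over the modes $j$. All served agents share one mode, so under this conditioning

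$$P(t\text{ and }s\text{ satisfied})\le\beta+E\,y_c(v_t+g)+M\gamma, \qquad (5)$$

where $y_c(v)$ is the probability that agent $t$ is registered on $c$ when it reports $v$.

Now draw $g$ uniformly from $[0,1/2]^m$. Fix its coordinates other than $g_c$, and let $g^0$ and $g^1$ be the bonuses with $g_c=0$ and $g_c=1/2$. Let $U$ be agent $t$'s utility under $f$. By (1),

$$U(v_t+g^1)-U(v_t+g^0)\le U(g^1)-U(g^0)+2\beta+2\epsilon .$$

Apply Lemma 1 to both differences and average over the other coordinates. This gives

$$E_g\,y_c(v_t+g)\le E_g\,y_c(g)+4\beta+20\sqrt\epsilon .$$

The average of $y_c(g)$ over $c$ is at most $1/m\le\beta$, and $20\sqrt\epsilon\le\gamma$. Averaging (5) therefore shows that any two agents are both satisfied with probability at most $6\beta+(M+1)\gamma$.

As in Theorem 5, the expected number of satisfied agents is at most $1+3D^2\beta+D^2M\gamma$. The remaining terms of the valuations add at most $3\rho D$. The mechanism's value is thus at most

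$$\beta\,(1+6D^2\beta+D^2M\gamma)\ \le\ \frac{V^*}{D}\cdot\frac{1+6D^2\beta+D^2M\gamma}{1-\beta}.$$

Since $\gamma\le32\sqrt\kappa/\beta^2$, it remains to choose $\beta$ small and then $\kappa\le1$ small. ∎

Theorem 4 applies to this domain, so the factor $D$ is tight here as well. Both lower bounds use multidimensional valuations. They do not apply to the original WiFi model of [20], in which an agent has a single per-unit value. We also leave open an instance-by-instance description of randomized DSIC mechanisms when departure times differ; for that case we have determined the worst-case ratio only.
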